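\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[2]{\par\smallskip\noindent\underline{\it Step~#1.} \emph{#2}\par\noindent}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Remark}[Lemma]{Remark}

\begin{document}
\title{\textbf{\Large The Cheeger constant of the cube via entire functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We reduce the Cheeger problem for the unit cube of $\R^3$ to a problem in one complex variable. The Cheeger set is encoded by entire functions satisfying $(1-u(s)^2)(1-v(c)^2)=\frac14+w(s)^2$ for $c^2+s^2=1$. Under explicit conditions on growth, signs and zeros, there is at most one solution $(u,v)$ for each exponential type $\ell\ge1.1$ of $u$. A scalar equation selects $\ell$, the Cheeger constant is $h=2+4|w'(0)|$, and the Cheeger set is recovered by a monotone iteration. This characterization is exact but implicit. It gives $(h-2)^3-3\pi(h-2)=K-\eps$, where $K$ is the sum of an elementary series and $0<\eps<0.12$. In particular, $5.357<h<5.363$.
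\end{abstract}

\section{Introduction}

The \emph{Cheeger constant} of an open set $\Omega\subseteq\R^n$ is the number
\[
h(\Omega):=\inf_{S\subseteq\Omega}\frac{P(S)}{|S|}\,.
\]
Here $S$ runs over the sets of finite positive volume $|S|$, and $P(S)$ is the perimeter in $\R^n$. A set realizing the infimum is a \emph{Cheeger set}. For convex $\Omega$ the qualitative picture is well understood.

\begin{Theorem}[Known facts for convex sets, \cite{ACC,AC}]\label{known}
Let $\Omega\subseteq\R^n$ be bounded, open and convex, and let $\lambda\ge h(\Omega)$.
\begin{itemize}
\item[\emph{(i)}] Among the subsets of $\Omega$, the functional $P(S)-\lambda|S|$ has exactly one minimizer of positive volume. For $\lambda=h(\Omega)$ this is the Cheeger set.
\item[\emph{(ii)}] The minimizer is convex, is of class ${\rm C}^{1,1}$, and increases with $\lambda$.
\item[\emph{(iii)}] Its free boundary, that is, the part of its boundary inside $\Omega$, is analytic, and the principal curvatures there add up to $\lambda$.
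\end{itemize}
\end{Theorem}

Computing $h(\Omega)$ is a different matter. In the plane the free boundary consists of circular arcs, and this leads to a formula.

\begin{Theorem}[\cite{KLR}]\label{planar}
If $\Omega\subseteq\R^2$ is bounded, open and convex, then $1/h(\Omega)$ is the only $r>0$ for which the set $\{x\in\Omega:\ {\rm dist}(x,\partial\Omega)>r\}$ has area $\pi r^2$.
\end{Theorem}
\noindent
For the unit square the formula reads
\begin{equation}\label{square}
\big(h(\Omega)-2\big)^2=\pi\,.
\end{equation}
Krej\v ci\v r\'\i k and Pratelli~\cite{KP} found the Cheeger constant of closed and of unbounded curved strips, and collected \emph{solvable models}, domains for which the problem comes down to one equation. Theorem~\ref{planar} was later extended to long finite strips~\cite{LP} and to Jordan domains without necks~\cite{LNS}.

In space, the problem has been solved for balls, for spherical shells and tubes about curves~\cite{KLV}, and for several solids of revolution~\cite{BP}. In these cases the free boundary is either absent or governed by an ordinary differential equation. Neither happens for the cube. Kawohl~\cite[Open Problem~1]{Kaw} asked for an analytical description of its Cheeger set. The question, together with that of the value of the constant, is raised again in~\cite{KLV}, and it is still recorded as open in~\cite[Remark~2.5]{GPS}. What is available are numerical approximations~\cite{LRO} and general estimates, such as those for cylinders in~\cite{PS}.

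\bigskip
Our aim is to solve the problem for the cube in terms of functions of one variable. From now on $h$ is the Cheeger constant of the unit cube in $\R^3$. We attach to the Cheeger set three entire functions such that
\begin{equation}\label{identity}
\big(1-u(s)^2\big)\big(1-v(c)^2\big)=\frac14+w(s)^2\qquad\text{whenever } c^2+s^2=1\,.
\end{equation}
Under the side conditions of Definition~\ref{adm}, this identity has at most one solution $(u,v)$ for each value $\ell\ge1.1$ of the exponential type of $u$. The Cheeger set corresponds to the largest $\ell$ at which an explicit scalar quantity vanishes, and then $h=2+4|w'(0)|$. The set itself is reconstructed from the types of $u$ and $v$. Larger values of $\ell$ describe the other minimizers of Theorem~\ref{known}. All this is Theorem~\ref{exact}.

We do not obtain a closed form for $h$, but the characterization is effective. In Theorem~\ref{value} we deduce from it the following counterpart of~\eqref{square}:
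\[
(h-2)^3-3\pi(h-2)=K-\eps\,,\qquad 0<\eps<0.12\,,
\]
where
\begin{equation}\label{defK}
K:=\frac{8\pi}3-4\pi\sum_{j=1}^\infty\Big[\phi\big(4j-\tfrac83\big)-2\phi(4j-2)+\phi\big(4j-\tfrac43\big)\Big]\approx6.3207\,,\qquad
\phi(t):=\frac{2t^2-1}{\sqrt{t^2-1}}\,.
\end{equation}
In particular $5.357<h<5.363$. No step of the proofs needs a computer.

\bigskip
Let us comment on the origin of the tools. The flat system in Lemma~\ref{pair} is a form of Lawson's correspondence~\cite{Law}. Studying such a system as a function of a complex parameter is the basic idea of the theory of constant mean curvature tori~\cite{Hit,Bob}, and it has been used to compute areas of symmetric minimal surfaces~\cite{HHT}. Surfaces of constant mean curvature tangent to the faces of a polyhedron were constructed, by other means, in~\cite{AS}. On the analytical side we use the comb maps of Marchenko and Ostrovskii~\cite{MO} and Chebyshev's alternation argument.

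Two observations make these tools work here. First, for the flat system a curve of tangential contact with a face behaves like a curve in a plane of symmetry. This gives~\eqref{identity}. Second, \eqref{identity} forces each of $u$ and $v$ to oscillate between two envelopes determined by the other. This gives uniqueness.

\subsection{The geometrical setting}

We fix the mean curvature and vary the size of the cube. For $L\ge h$ let $Q_L:=(-L/2,L/2)^3$, and let $\C_L$ be the closed convex set given by Theorem~\ref{known} for $\Omega=Q_L$ and $\lambda=1$. Thus $\C_h/h$ is the Cheeger set of the unit cube, and
\[
\Psi(L):=\max_{S\subseteq Q_L}\big(|S|-P(S)\big)=|\C_L|-P(\C_L)
\]
vanishes for $L=h$ and is positive for $L>h$. By uniqueness, $\C_L$ has all the symmetries of the cube.

We write $\Sigma:=\partial\C_L\cap Q_L$ for the free boundary, $N$ for the outer normal and $A=dN$ for the shape operator. On $\Sigma$ we have $A\ge0$ and $\operatorname{tr}A=1$. The \emph{contact set} $F:=\C_L\cap\{x_1=L/2\}$ is convex. We call $m$ its area and $8\ell$ its perimeter; Lemma~\ref{contact} shows that $m>0$. The contact sets on different faces are disjoint, because $\partial\C_L$ is ${\rm C}^1$.

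The planes of symmetry cut $\overline\Sigma$ into $48$ copies of
\[
T:=\overline\Sigma\cap\{x_1\ge x_2\ge x_3\ge0\}\,.
\]
Radial projection shows that $T$ is a Jordan quadrilateral. Its sides, in cyclic order, are an arc $\Gamma_0\subseteq\partial F$ of length $\ell$ and three arcs $\Gamma_j\subseteq n_j^\perp$, where
\[
n_1:=e_3\,,\qquad n_2:=\frac{e_2-e_1}{\sqrt2}\,,\qquad n_3:=\frac{e_3-e_2}{\sqrt2}\,.
\]
We also put $n_0:=e_1$. By symmetry, $\Gamma_1,\Gamma_2,\Gamma_3$ are geodesics and lines of curvature. The vertex $\Gamma_2\cap\Gamma_3$ lies on a diagonal of the cube. The angle there is $\pi/3$, and the threefold symmetry makes it an umbilic point.

\subsection{The analytical setting}

An entire function is called \emph{real} if it is real on $\R$.

\begin{Definition}\label{adm}
Let $u$ be an even and $v$ an odd real entire function. The pair $(u,v)$ is \emph{admissible of type $\ell>0$} if the following conditions hold.
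\begin{itemize}
\item[(A1)] The identity~\eqref{identity} holds with some odd real entire function $w$.
\item[(A2)] For some $\kappa>0$ and $\alpha,\beta\in\R$ one has, at infinity,
\[
u(s)=\cos\ell s-\alpha\,\frac{\sin\ell s}{s}+O\Big(\frac{e^{\ell|\im s|}}{|s|^2}\Big)\,,\qquad
v(c)=\sin\kappa c-\beta\,\frac{\cos\kappa c}{c}+O\Big(\frac{e^{\kappa|\im c|}}{|c|^2}\Big)\,.
\]
\item[(A3)] $u(0)=v(1)=1/\sqrt2$, and $(-1)^ju(j\pi/\ell)\ge1/\sqrt2$ for all $j\in\Z$.
\item[(A4)] All the zeros of $1-v^2$ lie in $\R\setminus[-1,1]$.
\end{itemize}
To such a pair we associate the numbers
\begin{equation}\label{defE}
a:=4|w'(0)|\,,\qquad m:=-4\sqrt2\,u''(0)\,,\qquad
\E:=am-16\ell\kappa-32(\kappa\alpha-\ell\beta)-\frac{16\pi}9\,.
\end{equation}
\end{Definition}
\noindent
Several letters now have both a geometrical and an analytical meaning. Lemma~\ref{pair} will show that the two agree.

\section{The main geometrical results}

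In this section we pass from $\C_L$ to an admissible pair.

\begin{Lemma}[The contact set]\label{contact}
We have $h>2$ and, for all $L\ge h$,
\begin{equation}\label{mink}
3|\C_L|-2P(\C_L)=3mL\,,\qquad \ell\ge\tfrac14\sqrt{\pi m}>1.1\,,\qquad \Psi'(L)=3m\,.
\end{equation}
Moreover, $m$ and $\ell$ are continuous in $L$ and tend to infinity with $L$.
\end{Lemma}
\begin{proof}
Let $H$ be the sum of the principal curvatures. It equals $1$ on $\Sigma$ and vanishes almost everywhere on the six contact sets. Subtracting $2P(\C_L)=\int_{\partial\C_L}H\,x\cdot N$ from $3|\C_L|=\int_{\partial\C_L}x\cdot N$ gives the first formula.

Since $|\C_h|=P(\C_h)$, the isoperimetric inequality gives $h^3\ge|\C_h|\ge36\pi$. Using $\Psi\ge0$ and Theorem~\ref{known}(ii), we get $3mL\ge|\C_L|\ge36\pi L^3/h^3$. Hence $m\to\infty$, and $m\ge2\pi$ because $h\le6$. The bound on $\ell$ follows from the isoperimetric inequality for $F$.

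As $L'\to L$, every Hausdorff limit of the sets $\C_{L'}$ is a minimizer of positive volume, so it is $\C_L$. Thus volume and perimeter are continuous in $L$, and so is $m$. Every limit of the contact sets is then a closed convex subset of $F$ with the same area as $F$, so it is $F$. Hence $\ell$ is continuous. Finally, $\Psi(L)=\max_{S\subseteq Q_1}(L^3|S|-L^2P(S))$, with a maximizer that depends continuously on $L$. Therefore $L\Psi'(L)=3|\C_L|-2P(\C_L)$.
\end{proof}

\begin{Lemma}[Curvature coordinates]\label{rect}
There are $\kappa>0$ and a homeomorphism $X$ from $R:=[0,\ell]\times[0,\kappa]$ onto $T$ which sends the bottom, left, top and right sides to $\Gamma_0,\Gamma_1,\Gamma_2,\Gamma_3$ and has the following properties. Write $\zeta=\xi+i\eta$ for the points of $R$, and $\zeta_0:=\ell+i\kappa$. On $R\setminus\{\zeta_0\}$ the map $X$ is a smooth immersion with fundamental forms
\begin{equation}\label{forms}
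e^{2\omega}\big(d\xi^2+d\eta^2\big)\,,\qquad e^{\omega}\big(\sinh\omega\,d\xi^2+\cosh\omega\,d\eta^2\big)\,,
\end{equation}
where $\omega\ge0$ satisfies
\begin{equation}\label{sinh}
-\Delta\omega=\tfrac12\sinh2\omega\,,\qquad \omega=0\ \text{on the bottom},\qquad \partial_\nu\omega=0\ \text{on the other sides}.
\end{equation}
Near $\zeta_0$, the function $\omega+\frac13\log|\zeta-\zeta_0|$ is a smooth function of $(\zeta-\zeta_0)^{2/3}$. Finally, $k(\xi):=\omega_\eta(\xi,0)\ge0$ is the curvature of $\Gamma_0$, and
\begin{equation}\label{angles}
\int_0^\ell k\,d\xi=\int_0^\kappa\cosh\omega(0,\eta)\,d\eta=\frac\pi4\,.
\end{equation}
\end{Lemma}
\begin{proof}
We first find a smooth conformal parametrization, and then show that it follows the lines of curvature.
\step{I}{Regularity up to the contact curve.}
The ${\rm C}^{1,1}$ surface $\partial\C_L$ has isothermal coordinates. By the theorems of Riemann and Carath\'eodory, there is a homeomorphism $X$ from some rectangle onto $T$ which is conformal inside and matches the sides as stated. Let $\zeta_0$ be the upper right corner. By Schwarz reflection, $X$ continues as a conformal immersion across the left, top and right sides, away from the bottom and from $\zeta_0$. Near $\zeta_0$ it is a conformal immersion in the variable $(\zeta-\zeta_0)^{2/3}$.

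Repeated reflection in the vertical sides makes $X$ and $N$ periodic on a strip $0\le\eta\le\eta_0$. There $N$ is continuous and equals $e_1$ for $\eta=0$. For $\eta>0$ it is a harmonic map into the sphere, since the mean curvature is constant. Its energy over a period is finite, since $|A|\le1$. A harmonic map of finite energy from a surface, with smooth boundary values, is smooth up to the boundary~\cite{Qing}. So $N$ is smooth up to $\eta=0$. If $J:=N\times\cdot\,$, then $\operatorname{tr}A=1$ means $1-A=J^{-1}AJ$, that is,
\[
X_\xi=N_\xi\mp N\times N_\eta\,,\qquad X_\eta=N_\eta\pm N\times N_\xi\,,
\]
with signs depending on the orientation. Hence $X$ is smooth up to $\eta=0$ as well.

\step{II}{The Hopf differential is constant.}
The function $N_\xi\cdot X_\xi-N_\eta\cdot X_\eta-2i\,N_\xi\cdot X_\eta$ is holomorphic, again because the mean curvature is constant. It is real on the three sides of symmetry, and also on the bottom, where $N_\xi=0$. It is bounded near $\zeta_0$: in the coordinate $\tilde\zeta=(\zeta-\zeta_0)^{2/3}$ the Hopf differential vanishes at the umbilic point, and $\tilde\zeta\,d\tilde\zeta^2=\frac49d\zeta^2$. So the function is a real constant. It is not zero, for otherwise $X_\xi=2N_\xi$ would vanish on the bottom. We dilate the rectangle so that the constant is $\pm1$.

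Now $N_\xi=k_1X_\xi$ and $N_\eta=k_2X_\eta$, with $k_1,k_2\ge0$ and $k_1+k_2=1$. Setting $e^\omega:=|X_\xi|$, we have $(k_2-k_1)e^{2\omega}=\pm1$. Hence $\omega\ge0$, and $X$ is an immersion up to the bottom. There $k_1=0$, so the sign is positive and $\omega=0$. In particular the rectangle has width $\ell$. This gives~\eqref{forms}, and~\eqref{sinh} follows from the Gauss equation and the symmetries.

Along $\Gamma_0$ the surface is tangent to the face, so the geodesic curvature $\omega_\eta$ is the curvature of the plane curve $\Gamma_0$. The integrals in~\eqref{angles} are the angles through which the tangent turns along $\Gamma_0$, from $n_1$ to $n_3$, and along $\Gamma_1$, from $e_2$ to $n_2$.
\end{proof}

\begin{Lemma}[Volume minus perimeter]\label{energy}
Let
\begin{equation}\label{alphabeta}
\alpha:=\frac12\int_0^\ell k^2\,d\xi\,,\qquad
\beta:=\frac12\int_0^\kappa\big(\omega_\eta^2-\sinh^2\omega\big)(0,\eta)\,d\eta\,.
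\end{equation}
Then $\Psi(L)=(L-2)m-16\ell\kappa-32(\kappa\alpha-\ell\beta)-16\pi/9$.
\end{Lemma}
\begin{proof}
We integrate over $R$ minus a small disc about $\zeta_0$, and let the disc shrink. From~\eqref{sinh} and~\eqref{angles} we get $\frac12\int_R\sinh2\omega=\frac\pi4-\frac\pi6$. Next, the tensor
\[
\Theta:=\nabla\omega\otimes\nabla\omega+\Big(\frac14\cosh2\omega-\frac12|\nabla\omega|^2\Big){\rm Id}
\]
is divergence free, has trace $\frac12\cosh2\omega$, and is diagonal on $\partial R$. Consider the vector field obtained by applying $\Theta$ to $\zeta-\zeta_0$. Its flux through the top and right sides is zero. The left side, the bottom and the small quarter circle give, in this order,
\[
\frac12\int_R\cosh2\omega=\ell\Big(\frac\kappa4-\beta\Big)+\kappa\Big(\frac\ell4+\alpha\Big)-\frac\pi{36}\,.
\]
Hence the area of $T$ is $\int_Re^{2\omega}=\ell\kappa+2(\kappa\alpha-\ell\beta)+\pi/9$. By~\eqref{mink} we have $\Psi(L)=mL-P(\C_L)/3$, and $P(\C_L)=6m+48\int_Re^{2\omega}$.
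\end{proof}

\begin{Lemma}[The pair of $\C_L$]\label{pair}
For every $L\ge h$ there is an admissible pair whose numbers $\ell,\kappa,\alpha,\beta,m$ are the geometrical ones defined above, and for which $a=L-2$. In particular $\E=\Psi(L)$.
\end{Lemma}
\begin{proof}
The functions will be scalar products of solutions of a linear system on $T$.
\step{I}{A flat system.}
Fix $(c,s)\in\mathbb C^2$ with $c^2+s^2=1$. Consider triples $V=(Y,p_1,p_2)$, made of a complex tangent field and two functions on $T$, such that for every tangent vector $e$
\begin{equation}\label{system}
\nabla_eY=-c\,p_1\,Ae-s\,p_2\,(1-A)e\,,\qquad
\partial_ep_1=c\,Ae\cdot Y\,,\qquad
\partial_ep_2=s\,(1-A)e\cdot Y\,.
\end{equation}
The integrability conditions of~\eqref{system} are the Gauss, Codazzi and Ricci equations for two shape operators $cA$ and $s(1-A)$ with a parallel normal frame. Both operators satisfy the Codazzi equation, and they commute. Since $\operatorname{tr}A=1$ we have $\det(1-A)=\det A$, so the Gauss equation $c^2\det A+s^2\det(1-A)=\det A$ holds too. As $T$ is simply connected, each value at one point extends to a unique solution. The bilinear product $Y\cdot\tilde Y+p_1\tilde p_1+p_2\tilde p_2$ of two solutions is constant. So is the determinant of four solutions, computed in an oriented orthonormal frame.

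\step{II}{The identity \emph{(A1)}.}
For $j=1,2,3$ the triple $(n_j,0,0)$ satisfies~\eqref{system} along $\Gamma_j$. Along $\Gamma_0$ we have $Ae=0$, so the triple $(0,1,0)$ satisfies~\eqref{system} there. Call $V_1,V_2,V_3,V_0$ the solutions on $T$ that extend these triples. Evaluating at the four vertices, we find
\[
V_0\cdot V_1=V_1\cdot V_2=V_3\cdot V_0=0\,,\qquad V_2\cdot V_3=-\tfrac12\,.
\]
Define
\[
u:=V_1\cdot V_3\,,\qquad v:=-V_0\cdot V_2\,,\qquad w:=\det(V_0,V_1,V_2,V_3)\,.
\]
The Gram determinant of the four solutions equals $w^2$, and it also equals $(1-u^2)(1-v^2)-\frac14$.

The three functions are holomorphic on the conic $c^2+s^2=1$ and real at its real points. The system is invariant under $(s,p_2)\mapsto(-s,-p_2)$, so $u,v$ are even and $w$ is odd in $s$. It is also invariant under $(c,p_1)\mapsto(-c,-p_1)$, which reverses the sign of the datum on $\Gamma_0$ and preserves the other three. So $u,w$ are even and $v$ is odd in $c$. Hence $u,w$ are entire functions of $s$, and $v$ is an entire function of $c$, with the required parities.

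\step{III}{Expansion at $(c,s)=(1,0)$.}
In terms of $\hat Y:=Y+p_1N\in\mathbb C^3$, the system reads $d\hat Y=-sp_2\,d(X-N)+O(s^2)$ and $dp_2=s\,\hat Y\cdot d(X-N)$. Thus $V_j$ has
\[
\hat Y=n_j+O(s^2)\,,\qquad p_2=s\big((X-N)\cdot n_j-d_j\big)+O(s^3)\,,
\]
where $d_0=L/2-1$ and $d_1=d_2=d_3=0$. It follows that $|w'(0)|=d_0\,|\det(n_1,n_2,n_3)|=d_0/2$, that is, $a=L-2$.

Along $\Gamma_0$, with unit tangent $\mathbf t=X_\xi$, the solution $V_1$ satisfies $p_1=0$ and
\begin{equation}\label{bottom}
Y'=-sp_2\,\mathbf t\,,\qquad p_2'=s\,\mathbf t\cdot Y\,,\qquad Y(0)=n_1=\mathbf t(0)\,,\qquad p_2(0)=0\,,
\end{equation}
and $u=Y(\ell)\cdot n_3=Y(\ell)\cdot\mathbf t(\ell)$. Therefore
\[
u(s)=\frac1{\sqrt2}-s^2\int_{\Gamma_0}(X\cdot n_1)\,d(X\cdot n_3)+O(s^4)=\frac1{\sqrt2}\Big(1-\frac m8\,s^2\Big)+O(s^4)\,,
\]
by Green's formula on the sector of $F$ spanned by $\Gamma_0$. So $u(0)=1/\sqrt2$ and $m=-4\sqrt2\,u''(0)$.

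\step{IV}{The expansions \emph{(A2)}.}
In~\eqref{bottom} put $Z:=Y\cdot\mathbf t$ and $B:=Y\cdot\mathbf t^\perp$, where $\mathbf t'=k\,\mathbf t^\perp$. Then
\begin{equation}\label{rot}
Z'=kB-sp_2\,,\qquad B'=-kZ\,,\qquad p_2'=sZ\,.
\end{equation}
Hence $u=Z(\ell)$, where
\begin{equation}\label{SL1}
Z''+s^2Z=-k^2Z-k'\int_0^\xi kZ\,,\qquad Z(0)=1\,,\quad Z'(0)=0\,.
\end{equation}
Along $\Gamma_1$, with unit tangent $\mathbf t$ and parameter $\eta$, write $V_0=(-Z\mathbf t,p_1,p_2)$. Then $v=Z(\kappa)$ and
\begin{equation}\label{left}
Z'=c\,p_1\cosh\omega+s\,p_2\sinh\omega\,,\qquad p_1'=-cZ\cosh\omega\,,\qquad p_2'=-sZ\sinh\omega\,.
\end{equation}
This time put $B:=c\,p_1\sinh\omega+s\,p_2\cosh\omega$. Then $Z''=\omega'B-(c^2+\sinh^2\omega)Z$ and $B'=\omega'Z'-\frac12Z\sinh2\omega$, with $B(0)=0$. Hence
\begin{equation}\label{SL2}
Z''+c^2Z=\big(\omega'^2-\sinh^2\omega\big)Z-\omega'\int_0^\eta\big(\omega''+\tfrac12\sinh2\omega\big)Z\,,\qquad Z(0)=0\,,\quad Z'(0)=c\,.
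\end{equation}

Both~\eqref{SL1} and~\eqref{SL2} have the form $Z''+\lambda^2Z=g_0Z+g_1\int_0^tg_2Z$, with smooth coefficients and with the initial data of $Z_0=\cos\lambda t$ or $Z_0=\sin\lambda t$. Duhamel's formula and Gronwall's lemma give $|\lambda||Z-Z_0|+|Z'-Z_0'|=O(e^{t|\im\lambda|})$. We insert this in Duhamel's formula once more and integrate the oscillating terms by parts. The result is
\[
Z(t)=Z_0(t)-\frac{Z_0'(t)}{2\lambda^2}\int_0^tg_0+O\big(|\lambda|^{-2}e^{t|\im\lambda|}\big)\,,
\]
which is (A2) with the constants~\eqref{alphabeta}.

\step{V}{The conditions \emph{(A3)} and \emph{(A4)}.}
For real $s$, the solution $(Z,B,p_2)$ of~\eqref{rot} is a real unit vector. In a frame that rotates with angular velocity $s$ in the $(Z,p_2)$-plane, it moves with speed at most $k$. By~\eqref{angles}, its final position makes an angle of at most $\pi/4$ with $(\cos\ell s,0,\sin\ell s)$. Thus $(-1)^ju(j\pi/\ell)\ge1/\sqrt2$.

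For real $c\ge1$, the functions $Z$ and $p_1$ in~\eqref{left} are real and $p_2$ is imaginary. So $Z^2+p_1^2=1-p_2^2\ge1$, and $p_1+iZ$ has a continuous argument $\vartheta(\eta,c)$ with $\vartheta(0,c)=0$. By~\eqref{angles} we have $\vartheta(\kappa,1)=\pi/4$ and $v(1)=1/\sqrt2$. Since $cp_1=Z'\cosh\omega-B\sinh\omega$ and $B$ stays bounded, Step~IV gives
\[
p_1+iZ=\cosh\omega\,\cos c\eta+i\sin c\eta+o(1)\qquad\text{as }c\to+\infty\,,
\]
uniformly in $\eta$. Hence $\vartheta(\kappa,n\pi/\kappa)=n\pi+o(1)$ for large integers $n$.

As $c$ goes from $1$ to $n\pi/\kappa$, the angle $\vartheta(\kappa,c)$ therefore passes through $\frac\pi2,\pi,\dots,(n-\frac12)\pi$. At these points we have alternately $v^2\ge1$ and $v=0$, while $v^2<1$ at both ends. So $1-v^2$ has at least $2n$ zeros in $(1,n\pi/\kappa)$, counted with multiplicity, and as many in $(-n\pi/\kappa,-1)$. By Rouch\'e's theorem it has exactly $4n$ zeros in $\{|c|<n\pi/\kappa\}$, as $\cos^2\kappa c$ does. This proves (A4).
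\end{proof}

\section{The main analytical results}

In this section $(u,v)$ is any admissible pair of type $\ell\ge1.1$. We use two classical theorems.

The first is Bernstein's inequality in the form of Duffin and Schaeffer~\cite[\S11.4]{Boas}. If $f$ is a real entire function of exponential type $\kappa$ and $|f|\le M$ on $\R$, then
\begin{equation}\label{bern}
f'^2\le\kappa^2\big(M^2-f^2\big)\quad\text{on }\R\,.
\end{equation}

The second is due to Marchenko and Ostrovskii~\cite{MO}; see also~\cite{EY}. Let $v$ be a real entire function whose zeros are unbounded in both directions of $\R$, and suppose that $1-v^2$ has only real zeros. Then $v=\sin q$, where $q$ fixes infinity and maps the upper half-plane $\HH$ conformally onto $\HH$ minus vertical slits, possibly of length zero, based at the points of $\frac\pi2+\pi\Z$. The closed intervals of $\R$ that correspond to the slits are called \emph{gaps}. They are the components of $\{|v|\ge1\}\cap\R$. The zeros of $v$ are real and simple, with one gap between any two consecutive ones.

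By (A3) and (A4) we may take $q(0)=0$ and $q(1)=\pi/4$. The function $b:=\im q$ on $\R$ is even and bounded, and it vanishes outside the gaps. The Herglotz representation and (A2) give
\begin{equation}\label{herglotz}
\frac{q(c)}c=\kappa+\frac2\pi\int_1^\infty\frac{b(t)}{t^2-c^2}\,dt\,,\qquad\beta=\frac2\pi\int_1^\infty b(t)\,dt\,.
\end{equation}
In particular $\kappa\le\pi/4$, and $q(c)/c$ is a nondecreasing function of $c^2\in(-\infty,1]$.

For $c\ge1$ we write $\sigma:=\sqrt{c^2-1}$ and $U(\sigma):=u(i\sigma)$. We also set
\begin{equation}\label{rho}
\varrho(y):=\sqrt{\frac{4y^2-3}{4y^2-4}}\quad\text{for }y^2\le\tfrac12\text{ or }y^2>1\,,\qquad\text{so that}\qquad
\frac{d\log\varrho}{d\log|y|}=\frac{-y^2}{(4y^2-3)(y^2-1)}\,.
\end{equation}
For real $s$ we have $v(c)^2\le\frac12$ and $w(s)^2\ge0$. For $c\ge1$ we have $w(s)^2\le0$. So~\eqref{identity} gives two envelopes:
\begin{equation}\label{env}
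|u(s)|\le\varrho\big(v(c)\big)<1\quad\text{for }s\in\R\,,\qquad
|v(c)|\le\varrho\big(U(\sigma)\big)\quad\text{for }c\ge1\text{ with }U(\sigma)>1\,.
\end{equation}
We shall prove that both are touched as often as possible. The next lemma explains why this is useful.

\begin{Lemma}[Comparison]\label{comp}
Let $f,g$ be real entire functions and $\lambda>0$. Suppose that both are even and equal to $\cos\lambda t+o(e^{\lambda|\im t|})$ at infinity, or that both are odd and equal to $\sin\lambda t+o(e^{\lambda|\im t|})$. Suppose that the zeros of $f$ are real and simple. Let $\Lambda\ge1$, and suppose that between any two consecutive zeros of $f$ there is a marked point where $|g|\le\Lambda|f|$, the marked points being symmetric about the origin. Then $g/f\le\Lambda$ on $i\R\cup[-t_1,t_1]$, where $t_1$ is the first nonnegative marked point.
\end{Lemma}
\begin{proof}
Let $\Lambda'>\Lambda$, and let $t_*$ be a large extremal point of the trigonometric function. The function $\Lambda'f-g$ has the sign of $f$ at the marked points and at $\pm t_*$. So it changes sign in $(-t_*,t_*)$ at least as often as $f$ does. By Rouch\'e's theorem, the two functions have the same number of zeros in $\{|t|<t_*\}$. Hence these sign changes account for all the zeros of $\Lambda'f-g$. It follows that $\Lambda'-g/f$ does not vanish on the connected set $i\R\cup[-t_1,t_1]$. It is real there, and it tends to $\Lambda'-1>0$ at infinity.
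\end{proof}

\begin{Lemma}[A priori bounds]\label{apriori}
The function $u$ has one simple zero in each interval $(j\pi/\ell,(j+1)\pi/\ell)$, and no other zeros. For $\sigma\ge0$,
\begin{equation}\label{Ubounds}
U(\sigma)\ge\frac{\cosh\ell\sigma}{\sqrt2}\,,\qquad 0\le U'(\sigma)\le\ell\sinh\ell\sigma\,.
\end{equation}
The positive gaps lie in $(\frac32,\infty)$, and $U(\sigma)>1$ for $c\ge\frac32$. Finally,
\begin{equation}\label{defect}
D:=a^2-\pi-m=\frac{16}\pi\int_1^\infty\frac{b(t)}{(t^2-1)^2}\,dt\le\frac2{\cosh(2\sqrt3\,\ell)-3}\,.
\end{equation}
\end{Lemma}
\begin{proof}
The first claim follows from (A3) and Rouch\'e's theorem, and Hadamard's factorization then gives $U'\ge0$. For the lower bound on $U$, apply Lemma~\ref{comp} with $f=u$, $g=\cos\ell s$ and $\Lambda=\sqrt2$. For the upper bound on $U'$, apply it with $f=\sin\ell s$, $g=-u'/\ell$ and $\Lambda=1$, noting that $|g|\le1$ on $\R$ by~\eqref{bern} and~\eqref{env}. If $c\ge\frac32$ then $\ell\sigma>1.2$, and so $U(\sigma)>1$.

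Let $M:=\sup_\R|v|\ge1$. By~\eqref{bern} we have $|v(c)|\le M\sin\kappa c$ for $0\le\kappa c\le\pi/2$. If $M>1$ then the supremum is attained, by (A2), and this happens at some $c\ge\pi/(2\kappa)\ge2$. So~\eqref{env} and~\eqref{Ubounds} give in any case
\begin{equation}\label{Mbound}
M^2-1\le\frac1{\cosh(2\sqrt3\,\ell)-3}<0.06\,.
\end{equation}
Hence $|v|\le M\sin(3\pi/8)<1$ on $[0,\frac32]$.

Comparing the coefficients of $s^2$ in~\eqref{identity} near $c=1$, we find $a^2=m+4q'(1)$. Thus $D=4(q'(1)-q(1))$, and~\eqref{herglotz} gives the integral formula. Since $t^2-1\ge\frac54$ on the gaps, it also gives $\pi-4\kappa\ge\frac58D$. On the other hand, \eqref{bern} at $c=1$ gives $q'(1)\le\kappa\sqrt{2M^2-1}\le\kappa M^2$, so that $\pi+D\le4\kappa+\pi(M^2-1)$. Therefore $\frac{13}8D\le\pi(M^2-1)$, and~\eqref{Mbound} concludes the proof.
\end{proof}

It is convenient to regard $u$, $v^2$ and $w^2$ as entire functions of $z:=c^2=1-s^2$. The half-plane $z\in\HH$ corresponds to the first quadrant in $c$, where $\re q>0$ and $\im q>0$. Consider the meromorphic functions
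\begin{equation}\label{psi}
r:=1-\frac1{4\cos^2q}=\frac{\frac34-v^2}{1-v^2}\,,\qquad\psi:=\frac{u^2}r\,,\qquad\text{for which}\qquad 1-\psi=\frac{w^2}{\frac34-v^2}\,.
\end{equation}
On $\HH$ we have $u\ne0$ and $\cos^2q\notin[0,1]$, so $r$ is finite and $r\notin(-\infty,0]$. By (A2),
\begin{equation}\label{circles}
\tfrac12\le|r|\le\tfrac32\qquad\text{on the circles }|z|=(n\pi/\kappa)^2,\text{ for large integers }n\,.
\end{equation}

\begin{Lemma}[Alternation]\label{alt}
The set $\psi^{-1}([0,1])$ is contained in $\R$. As a consequence:
\begin{itemize}
\item[\emph{(i)}] the equality $|u(s)|=\varrho(v(c))$ holds at $s=0$, and at some point between any two consecutive zeros of $u$;
\item[\emph{(ii)}] every positive gap contains a point $c\ge\pi/(2\kappa)$ where $|v(c)|=\varrho(U(\sigma))$. In particular $D>0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Suppose that $\psi^{-1}([0,1])$ meets $\HH$. Steps~I and~II lead to a contradiction.
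\step{I}{A bounded arc in $\HH$ on which $0<\psi\le1$.}
By~\eqref{psi}, both $\psi$ and $\psi-1$ have holomorphic square roots in $\HH$. So $\psi=\cosh^2\tau$ with $\tau$ holomorphic, and $\psi^{-1}([0,1])\cap\HH$ is the zero set of the nonconstant harmonic function $\re\tau$. Such a set has no endpoints and no closed loops. It therefore contains a simple arc $\gamma$ which leaves every compact subset of $\HH$ at both ends.

Let $z_j<1$ be the zeros of $u$ in the variable $z$. By Hadamard's factorization, $\arg u=\sum_j\arg(z-z_j)$ is a continuous argument of $u$, positive in $\HH$ and zero on $[1,\infty)$. Take $\arg r\in(-\pi,\pi)$ in $\HH$. Since $\psi>0$ on $\gamma$, there is a fixed integer $n_\gamma$ such that
\begin{equation}\label{args}
2\arg u-\arg r=2\pi n_\gamma\qquad\text{on }\gamma\,.
\end{equation}
In particular $\arg u$ is bounded on $\gamma$. If $z\to\infty$ on $\gamma$, this forces $\arg z\to0$, because the sum has infinitely many positive terms. Then $|u(z)|\ge u(\re z)\to\infty$. But $|u|^2\le|r|$ on $\gamma$, and an unbounded arc would cross the circles in~\eqref{circles}. So $\gamma$ is bounded.

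\step{II}{The contradiction.}
Locally, $\psi^{-1}([0,1])$ is a finite union of analytic arcs. Hence $\gamma$ has two real endpoints $z'\le z''$, at which $\psi\in[0,1]$. The segment $[z',z'']$ must contain a pole of $\psi$. Otherwise $\im\psi$ would be harmonic in the region enclosed by $\gamma$ and this segment, with zero boundary values, and $\psi$ would be constant. At a pole we have $\cos^2q=\frac14$, so $z''>1$.

Letting $z\to z''$ in~\eqref{args} gives $n_\gamma=0$. Hence $\im r>0$ on $\gamma$. As $\im r$ has the sign of $-\sin(2\re q)$, there is an integer $j\ge1$ such that
\[
j\pi-\frac\pi2<\re q<j\pi\qquad\text{on }\gamma\,.
\]
Now $\re q$ is nondecreasing along the real axis. So the pole is the point where $q=j\pi-\frac\pi3$, and $j\pi-\frac\pi3<q\le j\pi$ at $z''$. There $0<r\le\frac34$. Moreover $u>1$ at $z''$ by Lemma~\ref{apriori}, since $z''$ lies beyond the first gap. Thus $\psi(z'')>1$, which is absurd.

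\step{III}{The points of contact.}
Suppose that the restriction of $\psi$ to $\R$ has a local maximum with value in $[0,1]$. Then this value is $1$. Otherwise, by the open mapping theorem, slightly larger values in $[0,1]$ would be taken at nearby points, and these would not be real.

Between consecutive zeros $z_j$ we have $0<\psi\le1$. On a gap we have $0\le\psi\le1$, while $\psi<0$ just outside it. So $\psi=1$, that is $w=0$, somewhere in each of these intervals, and this means equality in~\eqref{env}. The equality at $s=0$ is contained in (A3).

Finally, let $c_1$ be such a point in a positive gap. The envelope $\varrho(U(\sigma))$ is nonincreasing, so $|v|\le|v(c_1)|$ on $[c_1,\infty)$. Hence $\sup_\R|v|$ is attained in $[0,c_1]$, and~\eqref{bern} gives $\kappa c_1\ge\pi/2$. As $|v(c_1)|>1$, the function $b$ is not identically zero, and $D>0$.
\end{proof}

\begin{Lemma}[Uniqueness]\label{unique}
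For each $\ell\ge1.1$ there is at most one admissible pair of type $\ell$.
\end{Lemma}
\begin{proof}
Let $(u_1,v_1)$ and $(u_2,v_2)$ be two of them, with $\kappa_1\le\kappa_2$. Write $\rho_i(c):=\varrho(U_i(\sigma))$ for $c\ge2$, and consider the finite numbers
\[
\delta:=\sup_{\sigma\ge0}\Big|\log\frac{U_1(\sigma)}{U_2(\sigma)}\Big|\,,\qquad
\nu:=\log\frac{\kappa_2}{\kappa_1}\,,\qquad
\mu:=\sup_{t\ge\pi/2}\Big|\log\frac{\rho_1(t/\kappa_1)}{\rho_2(t/\kappa_2)}\Big|\,.
\]
\step{I}{One has $\mu\le0.06\,\delta+0.22\,\nu$.}
For $c\ge2$ put $\theta:=\ell\sigma\ge1.9$. By~\eqref{rho}, if $y^2\ge\frac12\cosh^2\theta$, so that $y^2>5.8$, then
\[
\Big|\frac{d\log\varrho}{d\log y}\Big|\le\frac{0.35}{y^2}\le\frac{0.7}{\cosh^2\theta}\le0.06\,.
\]
By~\eqref{Ubounds} this applies between $U_1(\sigma)$ and $U_2(\sigma)$, so $|\log(\rho_1(c)/\rho_2(c))|\le0.06\,\delta$. Again by~\eqref{Ubounds},
\[
\Big|\frac{d\log\rho_2}{d\log c}\Big|\le\frac{0.7}{\cosh^2\theta}\cdot\sqrt2\,\ell\,\frac{c^2}\sigma\le\frac{0.7}{\cosh^2\theta}\cdot\frac{4\sqrt2}3\,\theta\le0.22\,.
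\]
The claim follows, because $t/\kappa_i\ge2$ for $t\ge\pi/2$.

\step{II}{One has $\nu\le1.3\,\mu$.}
Apply Lemma~\ref{comp} to $v_1(t/\kappa_1)$ and $v_2(t/\kappa_2)$, in both orders, with $\Lambda=e^\mu$. The marked points come from Lemma~\ref{alt}(ii) and satisfy $|t|\ge\pi/2$, and~\eqref{env} gives the required inequality at them. We obtain
\begin{equation}\label{vcomp}
\Big|\log\frac{v_1(c)}{v_2(e^{-\nu}c)}\Big|\le\mu\qquad\text{for }c^2\in(-\infty,1]\,.
\end{equation}
At $c=1$ this says that $\log(v_2(1)/v_2(e^{-\nu}))\le\mu$. For every admissible pair and $0<c\le1$, the monotonicity of $q(c)/c$ gives $cv'/v=cq'\cot q\ge q\cot q\ge\pi/4$. Hence $\nu\le4\mu/\pi$.

\step{III}{One has $\delta\le\mu+\nu$.}
By~\eqref{rho}, $|d\log\varrho/d\log|y||\le1$ when $y^2\le\frac12$. We claim that every admissible pair also satisfies
\[
\Big|\frac{d\log\varrho(v(c))}{d\log|c|}\Big|\le1\qquad\text{for }c^2\in(-\infty,1]\,.
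\]
For $0<c\le1$ it is enough to note that $0<cv'/v\le1$, since $v(c)/c$ is decreasing there by Hadamard's factorization. For $c=it$ with $t>0$, write $q=iy(t)$. Then $0\le ty'\le y$ by~\eqref{herglotz}, and the left-hand side is at most $y\tanh y/(3+4\sinh^2y)\le1$.

Together with~\eqref{vcomp}, these two bounds show that $\log\varrho(v_1(c))$ and $\log\varrho(v_2(c))$ differ by at most $\mu+\nu$ for all real $s$. Now apply Lemma~\ref{comp} to $u_1$ and $u_2$, in both orders, with the marked points of Lemma~\ref{alt}(i).

\step{IV}{Conclusion.}
The three estimates give $\mu\le(0.06\cdot2.3+0.22\cdot1.3)\mu\le\mu/2$. So $\mu=\nu=\delta=0$. Then $u_1=u_2$, and $v_1=v_2$ by~\eqref{vcomp}.
\end{proof}

For large $\ell$ the gaps close, and the problem can be solved explicitly in the limit.

\begin{Lemma}[Pairs of large type]\label{large}
Along any family of admissible pairs with $\ell\to\infty$ one has $a=2\ell+O(1)$ and $\E-a^3+3\pi a\to-K$, with $K$ as in~\eqref{defK}.
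\end{Lemma}
\begin{proof}
We find the limits of $\kappa$, $\beta$, $\alpha$ and $a-2\ell$.
\step{I}{The gaps close.}
On the gaps $|v|=\cosh b$. So~\eqref{env} and~\eqref{Ubounds} give $\sinh^2b(c)\le(\cosh2\ell\sigma-3)^{-1}$, whence $b(c)\le3e^{-2\ell c/3}$ for $c\ge\frac32$. By~\eqref{herglotz} and~\eqref{defect}, the numbers $\frac\pi4-\kappa$, $\beta$ and $D$ are $O(e^{-\ell})$, and $q(c)/c\to\pi/4$ uniformly on $\{\re c^2\le2\}$.

Let $[c',c'']$ be a gap. The harmonic function $\im\big(q(c)-\kappa\sqrt{(c-c')(c-c'')}\,\big)$ is bounded in $\HH$. Its normal derivative vanishes on the gap, and it is nonnegative on the rest of $\R$. So it is nonnegative everywhere, and at the midpoint we get $\kappa(c''-c')\le2b$. Consecutive gaps are at distance at least $2$, by~\eqref{bern} and~\eqref{Mbound}. Hence the total length of the gaps is $O(e^{-\ell})$.

\step{II}{A Cauchy formula.}
For $z\in\HH$ let $\sigma=\sqrt{z-1}$ lie in the first quadrant. By Lemma~\ref{alt}, the equation $\chi+1/\chi=4\psi-2$ defines a holomorphic function $\chi$ on $\HH$ with $|\chi|<1$. Put $g:=2u/(1+\chi)$. Then $g^2\chi=r$ and $g+r/g=2u$, so that
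\[
\max\big(|u|,|r|^{1/2}\big)\le|g|\le2|u|+|r|^{1/2}\,,\qquad|\arg g-\arg u|\le\frac\pi2\,.
\]
By the location of the zeros in Lemma~\ref{apriori}, $\arg u$ differs by at most $\pi$ from the corresponding argument of $\cosh\ell\sigma$. Together with (A2), this shows that $\log g-\ell\sigma$ is uniformly bounded on the circles in~\eqref{circles}.

The function $\log g$ extends continuously to $\R$, apart from logarithmic singularities at the ends of the gaps. At $z=1-s^2\le1$ we have $|\chi|=1$, so
\[
\log|g|=-f(s)\,,\qquad\text{where}\quad f(s):=-\log\varrho\big(v(c)\big)\,.
\]
At $z=1+t^2>1$ the argument $\vartheta(t):=\arg g$ satisfies $|\vartheta|\le\pi/2$. It vanishes outside the gaps, because there $\psi\notin(0,1)$ by~\eqref{psi}, so that $\chi$ is real. Apply Cauchy's formula to $\sigma^{-1}\log g-\ell$, extended to the lower half-plane by reflection. We get
\begin{equation}\label{cauchy}
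\log g=\ell\sigma-\frac{2\sigma}\pi\int_0^\infty\frac{f(s)}{s^2+\sigma^2}\,ds+\frac{2\sigma}\pi\int_1^\infty\frac{\vartheta(t)}{t^2-\sigma^2}\,dt\,.
\end{equation}

As $\sigma\to\infty$ with $\arg\sigma=\pi/4$, condition (A2) gives $\log g=\ell\sigma-\alpha/\sigma+O(\sigma^{-2})$. As $\sigma\to0^+$, we have $g=u+\sqrt{u^2-r}$ and $u^2-r=-w^2/(1-v^2)$, so $\log g=-f(0)+a\sigma/2+O(\sigma^2)$. Comparing with~\eqref{cauchy},
\[
\alpha=\frac2\pi\int_0^\infty f\,ds+\frac2\pi\int_1^\infty\vartheta\,dt\,,\qquad
\frac a2-\ell=\frac2\pi\int_0^\infty\frac{f(0)-f(s)}{s^2}\,ds+\frac2\pi\int_1^\infty\frac{\vartheta(t)}{t^2}\,dt\,.
\]

\step{III}{The limit.}
By Step~I the integrals containing $\vartheta$ tend to zero. Moreover $0\le f(s)\le Ce^{-s}$ uniformly for large $\ell$, and $f(s)\to\Phi(1-s^2)$, where
\[
\Phi(z):=-\frac12\log\Big(1-\frac1{4\cos^2(\pi\sqrt z/4)}\Big)\,.
\]
The convergence is uniform in a complex neighbourhood of $s=0$. Set $I(\lambda):=\frac2\pi\int_0^\infty\Phi(\lambda-s^2)\,ds$. Dominated convergence and an integration by parts give $\alpha\to I(1)$ and $\frac a2-\ell\to2I'(1)$. Inserting $m=a^2-\pi-D$ in~\eqref{defE}, we obtain
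\begin{equation}\label{limit}
\E-a^3+3\pi a\longrightarrow8\pi\big(I'(1)-I(1)\big)-\frac{16\pi}9\,.
\end{equation}

Write $\mathcal S[\varphi]$ for the series in~\eqref{defK} with $\phi$ replaced by a function $\varphi(t)$. The function $\cos^2(\pi\sqrt z/4)$ has double zeros at the points $(4j-2)^2$, and it takes the value $\frac14$ exactly at the points $(4j-2\pm\frac23)^2$. Hadamard's factorization therefore gives $\Phi'(z)=\frac12\mathcal S[(t^2-z)^{-1}]$. For $z\le1$ the $j$-th term is $O((j^2+|z|)^{-2})$, so we may integrate term by term:
\[
I'(\lambda)=\frac12\,\mathcal S\big[(t^2-\lambda)^{-1/2}\big]\,,\qquad I(1)=I(0)-\mathcal S\big[\sqrt{t^2-1}\,\big]\,.
\]
Finally, $\int_0^\infty\log(1-\sin^2\theta/\cosh^2y)\,dy=-\theta^2$ for $0\le\theta<\pi/2$, as one checks by differentiating in $\theta$. Taking $\theta=\pi/6$ gives $I(0)=1/9$. So the limit in~\eqref{limit} is $4\pi\mathcal S[\phi]-8\pi/3=-K$.
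\end{proof}

\section{The main results}

\subsection{The exact characterization}

Given $\ell,\kappa>0$, let $\mathcal G$ be the inverse of $-\Delta$ on $R=[0,\ell]\times[0,\kappa]$ with the boundary conditions of~\eqref{sinh}. Define
\begin{equation}\label{iteration}
\omega_0(\zeta):=\frac13\sum_{j\in\Z}\log\Big|\coth\frac{\pi\big(\zeta-(2j+1)\ell-i\kappa\big)}{4\kappa}\Big|\,,\qquad
\omega_{n+1}:=\omega_0+\frac12\,\mathcal G(\sinh2\omega_n)\,.
\end{equation}

\begin{Theorem}\label{exact}
There is a largest number $\ell_*$ which is the type of an admissible pair with $\E=0$, and $\ell_*>1.1$. For every $\ell\ge\ell_*$ there is exactly one admissible pair of type $\ell$. Moreover:
\begin{itemize}
\item[\emph{(i)}] The Cheeger constant of the unit cube is $h=2+4|w'(0)|$, computed for the pair of type $\ell_*$.
\item[\emph{(ii)}] The map $\ell\mapsto L:=2+4|w'(0)|$ is a homeomorphism from $[\ell_*,\infty)$ onto $[h,\infty)$. Each contact set of $\C_L$ has perimeter $8\ell$ and area $m$, and
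\[
|\C_L|=3mL-2\E\,,\qquad P(\C_L)=3mL-3\E\,.
\]
\item[\emph{(iii)}] The free boundary of $\C_L$ consists of $48$ congruent copies of the surface with fundamental forms~\eqref{forms}, where $\omega$ is the increasing limit of the sequence~\eqref{iteration}. For $\ell=\ell_*$ this describes the Cheeger set $\C_h/h$ of the unit cube.
\end{itemize}
\end{Theorem}
\begin{proof}
Write $\ell(L)$ for the type of the pair given by Lemma~\ref{pair}, and put $\ell_*:=\ell(h)>1.1$. This pair has $\E=\Psi(h)=0$. By Lemma~\ref{contact}, every $\ell>\ell_*$ equals $\ell(L)$ for some $L>h$. By Lemma~\ref{unique}, the pair of $\C_L$ is then the only one of type $\ell$, and it has $\E=\Psi(L)>0$. This proves the first assertions.

The pair determines $L=a+2$, which gives~(i). It also shows that the continuous function $\ell(L)$ is injective, hence increasing, as it tends to infinity. With~\eqref{mink} we get~(ii).

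For~(iii), let $\omega$ be as in Lemma~\ref{rect}. The function $\omega_0\ge0$ is harmonic, and it has the same boundary conditions and the same logarithmic singularity as $\omega$. Also $\sinh2\omega=O(|\zeta-\zeta_0|^{-2/3})$ belongs to $L^2(R)$. Hence $\omega=\omega_0+\frac12\mathcal G(\sinh2\omega)$. Since $\mathcal G$ preserves positivity, the sequence $\omega_n$ increases to a solution $\omega_\infty$ of the same equation, with $0\le\omega_\infty\le\omega$.

The difference $\varphi:=\omega-\omega_\infty$ lies in $H^1(R)\cap L^\infty(R)$ and vanishes on the bottom. If $\varphi\not\equiv0$, the strict convexity of $\sinh$ on $[0,\infty)$ gives
\[
\int_R|\nabla\varphi|^2=\frac12\int_R\big(\sinh2\omega-\sinh2\omega_\infty\big)\varphi<\int_R\varphi^2\cosh2\omega\,.
\]
Now $\cosh2\omega=|A|^2e^{2\omega}$. Extending $\varphi$ by reflections, we obtain a function in $H^1_0(\Sigma)$ with $\int_\Sigma|\nabla\varphi|^2<\int_\Sigma|A|^2\varphi^2$. This is impossible, because the second variation of $P(S)-|S|$ at the minimizer $\C_L$ is nonnegative.
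\end{proof}

\subsection{The value of the constant}

\begin{Theorem}\label{value}
Let $K$ be given by~\eqref{defK}. For all $L\ge h$,
\begin{equation}\label{cubic}
\max_{S\subseteq Q_L}\big(|S|-P(S)\big)=(L-2)^3-3\pi(L-2)-K+\eps(L)\,,
\end{equation}
where $\eps$ is decreasing, $0<\eps(L)<0.12$, and $\eps(L)=O(e^{-\sqrt3L})$ as $L\to\infty$. In particular $(h-2)^3-3\pi(h-2)=K-\eps(h)$, and
\[
5.357<h<5.363\,.
\]
\end{Theorem}
\begin{proof}
Let $a=L-2$, and let $D(L)>0$ be the number~\eqref{defect} for the pair of $\C_L$.
\step{I}{The formula.}
By~\eqref{mink}, the derivative of $\Psi(L)-a^3+3\pi a$ is $3(m-a^2+\pi)=-3D(L)$. By Lemma~\ref{large}, its limit at infinity is $-K$. This gives~\eqref{cubic} with $\eps(L)=3\int_L^\infty D$. The decay rate follows from~\eqref{defect}, since $2\ell=L+O(1)$.

\step{II}{The upper bound.}
The first term of the series in~\eqref{defK} is
\[
\frac{23}{3\sqrt7}-\frac{14}{\sqrt3}+\frac{119}{3\sqrt{55}}=0.16347\ldots
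\]
Since $\phi''(t)=3(t^2-1)^{-5/2}$, the $j$-th term lies between $0$ and $\frac49\phi''(4j-\frac83)$. So the terms with $j\ge2$ add up to less than $0.0004$, and
\[
6.318<K<6.324\,.
\]
For $a\ge3.363$ we have $a^3-3\pi a>6.339>K$. As $\Psi(h)=0$ and $\eps(h)>0$, it follows that $h<5.363$.

\step{III}{The lower bound.}
Let $L\ge\max(h,5.357)$. By~\eqref{defect} and $\ell>1.1$ we have $D<0.103$, so $m\ge a^2-3.25$. By~\eqref{mink},
\[
2\sqrt3\,\ell\ge\frac12\sqrt{3\pi(a^2-3.25)}\ge4.34+1.53\,(L-5.357)\,.
\]
Moreover $\cosh\theta-3\ge0.46\,e^\theta$ for $\theta\ge4.34$. Using~\eqref{defect} again, we get
\[
\eps(L)\le\frac{6\,e^{-4.34}}{0.46\cdot1.53}<0.12\,.
\]
At $a=3.357$ we have $a^3-3\pi a<6.193$. If $h\le5.357$, then~\eqref{cubic} would give $\Psi(5.357)<6.193-6.318+0.12<0$, which is impossible. So $h>5.357$, and the bound on $\eps$ holds for all $L\ge h$.
\end{proof}

\begin{Remark}
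The bound on $\eps$ is not optimized. A formal computation that keeps only the first gap, to leading order, gives $\eps(h)\approx0.028$ and $h\approx5.361$. We have not estimated the error of this approximation, and it is not part of Theorem~\ref{value}.
\end{Remark}

\begin{Remark}
The number $\frac14$ in~\eqref{identity} is $\cos^2(\pi/3)$, and it reflects the three faces that meet at a vertex. The other Platonic solids lead to a quadrilateral of the same kind, so one expects the same identity with $\cos^2(\pi/n)$ when $n$ faces meet at a vertex. We have not carried out the corresponding estimates, and our theorems concern the cube only.
\end{Remark}

\end{document}
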